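# Nonstationary Cross-Validation Beats the MISE-Optimal Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent or mixing data, the cross-validated bandwidth is asymptotically equivalent to the deterministic bandwidth that minimizes the mean integrated squared error (MISE). For null recurrent Markov chains this equivalence can be lost. We ask which of the two bandwidths then has the smaller risk. For β-recurrent chains with β < 1, cross-validation wins by an unbounded factor: the ratio of the risks grows like $(\log n)^{4/5}$, with an explicit constant that depends on β alone. The gain is bounded for lower powers of the loss and polynomial for higher powers. For general Harris chains, we give a necessary and sufficient condition for the classical equivalence. It neither implies nor follows from positive recurrence. The results cover conditional means and conditional variances.

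**Keywords:** Bandwidth Selection, Mean Integrated Squared Error, Null Recurrence.

## 1 Introduction

Kernel regression does not need a stationary regressor. It is enough that the regressor keeps returning to the region of interest (Karlsen and Tjøstheim (2001), Karlsen et al. (2007)). Without stationarity, however, the number of returns can remain random even after normalization, and this changes what a good bandwidth is.

The classical benchmark is the deterministic bandwidth that minimizes the MISE. Cross-validation reproduces it for independent data (Härdle and Marron (1985)) and for mixing data (Härdle and Vieu (1992)). Bandi, Corradi and Wilhelm (2016), henceforth BCW, take up β-recurrent chains. They point out that the cross-validated bandwidth is then no longer equivalent to a deterministic sequence (see their Remark 4). They therefore set the MISE aside and study optimality for the realized average squared error.

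Both bandwidths still have a risk, and the two risks can be compared. Does a researcher who cross-validates do worse than an oracle who knows the whole data-generating process and picks the best deterministic bandwidth?

We show that the researcher does better. If $0<\beta<1$, then

$$
\frac{\text{risk of the best deterministic bandwidth}}{\text{risk of cross-validation}}\ \sim\ \frac{\Gamma(1-4\beta/5)}{\Gamma(1/5)}\left(\frac{4\beta\log n}{5\,\Gamma(1-\beta)}\right)^{4/5}.
$$

The regression function, the error variance and the kernel do not enter. We also determine exactly which Harris chains make this ratio converge to one.

The reason lies in the order of two operations. With $T$ effective observations, the loss is close to $Bh^4+V/(Th)$. Cross-validation minimizes over $h$ before the expectation is taken, which produces $E(T^{-4/5})$. The oracle minimizes afterwards, which produces $(E\,T^{-1})^{4/5}$. The Mittag-Leffler limit of $T$ has a finite negative moment of order $4/5$ and an infinite one of order $1$.

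A proof has to control the estimator on samples with very few visits, down to about one observation per window. Such samples have vanishing probability, so limits in probability say nothing about them. Moreover, one cannot condition on the regressors, since in an autoregression they determine the errors. We use martingale bounds instead and do not rely on the theorems of BCW.

That bandwidths should respond to the realized design is an established idea. Guerre (2004), Delattre and Gaïffas (2011) and Bandi et al. (2011) obtain design-adaptive rates. Sun and Li (2011) find random limits for cross-validated bandwidths with integrated covariates, and Wang and Phillips (2023) derive a random optimal bandwidth in cointegrating regression. The closest precedent is Delattre and Hoffmann (2001), who show that randomness of the noise level in a white noise model can be exploited to improve the *constant* in the minimax risk. To our knowledge, the unbounded gain, the logarithm in the optimal MISE and the characterization of the classical case are new.

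Section 2 sets out the model. Section 3 computes and compares the two risks for the conditional mean, and Section 4 does so for the conditional variance. Section 5 concludes. The appendix contains the proofs.

## 2 The Model

We observe $(X_{t-1},Y_t)$ for $t=1,\dots,n$, where

$$Y_t=\mu(X_{t-1})+u_t .$$

Given the past $\mathcal F_{t-1}$, the law of $(X_t,Y_t)$ depends on $X_{t-1}$ only, and not on $t$. The choice $Y_t=X_t$ is the autoregression of BCW. Predictive regressions are also included, with arbitrary dependence between $u_t$ and the shock to $X_t$.

Fix nondegenerate compact intervals $\mathcal C$ and $\mathcal D$, with $\mathcal C$ in the interior of $\mathcal D$. Suppose that the transition kernel of $\{X_t\}$ satisfies $P(x,\cdot)\ge s(x)\nu(\cdot)$ for a probability measure $\nu$ and a function $s\geq 0$. In the split chain of Nummelin (1984), a visit to $x$ is followed with probability $s(x)$ by a regeneration, that is, a fresh draw from $\nu$. Let $\tau_0<\tau_1<\cdots$ be the regeneration times. The cycles between them are iid and independent of $\tau_0$.

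Write $\ell$ for the length of a cycle and $\pi(A)$ for the expected number of visits to $A$ in a cycle, so that $\pi$ is the invariant measure. Define

$$
\bar F(n)=\Pr(\ell>n),\qquad a_n=\frac{n}{E\min(\ell,n)},\qquad T_n=1\vee\#\{j\ge0:\tau_j\le n\}.
$$

Thus $T_n$ is the effective sample size, and $a_n\to\infty$ will turn out to be its typical order. Let $T_n(A)=\sum_{t=1}^n1\{X_{t-1}\in A\}$. For $0<\beta<1$, the chain is *β-recurrent* if $\bar F$ is regularly varying with index $-\beta$.

**Assumption 1.**

1. *The chain is Harris recurrent, $\inf_{\mathcal D}s>0$, and $\nu$ dominates a positive multiple of Lebesgue measure on $\mathcal D$.*
2. *On $\mathcal D$, $\pi$ has a positive, continuously differentiable density $p$.*
3. *$\Pr(\tau_0>n)=O(1/a_n)$.*

**Assumption 2.**

1. *For $x\in\mathcal D$, the error $u_t$ has mean zero and variance $\sigma^2(x)$ given $X_{t-1}=x$. Each of its conditional absolute moments is bounded on $\mathcal D$.*
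2. *On $\mathcal D$, $\sigma^2$ is positive and continuous, and $\mu$ is twice continuously differentiable. The function $\mu'p^2$ is not constant on $\mathcal C$.*
3. *The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$, with $K(0)>0$ and $K'$ of bounded variation.*

**Remark 1.** Assumption 1.3 keeps the initial condition from dominating the risk. A delay condition plays a similar role for positive recurrent chains in Proposition A.1 of arXiv:2612.42987. Since $\bar F(n)\le1/a_n$, the assumption holds whenever the law of $X_0$ is at most a multiple of $\nu$.

It also holds for a Gaussian random walk with a fixed starting point. Take $s$ proportional to $1_{\mathcal D}$ and $\nu$ uniform on $\mathcal D$. Uniformly for bounded $x$, we have $P^t(x,\mathcal D)=ct^{-1/2}+O(t^{-3/2})$. The renewal function therefore satisfies $U(n)\sim c'\sqrt n$, so $\beta=1/2$ by Karamata's Tauberian theorem. The expected number of regenerations from the fixed start is $U(n)+O(1)$, and it is at most $U(n)\Pr(\tau_0\le n)$. Hence $\Pr(\tau_0>n)=O(n^{-1/2})$. □

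With $K_h=K(\cdot/h)/h$ and $0/0=0$, the estimator is

$$
\hat\mu_h(x)=\frac{\sum_tK_h(X_{t-1}-x)Y_t}{\sum_tK_h(X_{t-1}-x)} .
$$

Let $w=p1_{\mathcal C}/\pi(\mathcal C)$. The integrated and the average squared errors are

$$
d_I(h)=\int(\hat\mu_h-\mu)^2w,\qquad d_A(h)=\frac1{T_n(\mathcal C)}\sum_{t=1}^n(\hat\mu_h-\mu)^2(X_{t-1})\,1_{\mathcal C}(X_{t-1}).
$$

The MISE is $E\,d_I(h)$, and $d_A$ is the criterion of BCW. **Throughout, $d$ stands for either loss.** Since $d_A$ never involves an empty window, the results are not an artifact of the convention $0/0=0$.

The smoothing bias and its squared norm are

$$
b_h(x)=\frac{\int K_h(z-x)(\mu(z)-\mu(x))p(z)\,dz}{\int K_h(z-x)p(z)\,dz},\qquad B(h)=\int b_h^2w .
$$

A Taylor expansion gives $B(h)\sim Bh^4$ as $h\to0$. The bias and variance constants are

$$
B=\Big(\int v^2K(v)\,dv\Big)^2\int\Big(\frac{\mu''}2+\frac{\mu'p'}p\Big)^2w,\qquad V=\frac{\int K^2}{\pi(\mathcal C)}\int_{\mathcal C}\sigma^2 ,
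$$

and $B>0$ by Assumption 2.2. Put $c_*=(V/4B)^{1/5}$, $C_*=5Bc_*^4$ and $\varphi(y)=y^4/5+4/(5y)$. Then, for $\Lambda>0$,

$$
Bh^4+V\Lambda/h=C_*\Lambda^{4/5}\,\varphi\big(h/(c_*\Lambda^{1/5})\big),\tag{1}
$$

and $\varphi$ has its unique minimum at $\varphi(1)=1$.

Fix $0<h_0\le\min\{1,\operatorname{dist}(\mathcal C,\mathcal D^c)\}$ such that $B(h)>0$ on $(0,h_0]$. Every small enough $h_0$ qualifies. Fix also $\eta\in(1/5,1)$, and let

$$H_n=\big[h_0(1\vee T_n(\mathcal C))^{-\eta},\,h_0\big].$$

The cross-validated bandwidth $\hat h_n\in H_n$ minimizes

$$
\mathrm{CV}(h)=\frac1{T_n(\mathcal C)}\sum_{t=1}^n\big(Y_t-\hat\mu_{t,h}(X_{t-1})\big)^2\,1_{\mathcal C}(X_{t-1}),
$$

where $\hat\mu_{t,h}$ omits the pair $(X_{t-1},Y_t)$. If there is no minimizer, set $\hat h_n=h_0$.

**Remark 2.** BCW search only among bandwidths of smaller order than $T_n(\mathcal C)^{-1/5}$. That suits inference, but it excludes the order that minimizes the loss. Our set contains that order. □

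## 3 Risk of Conditional Mean Estimates

Assumptions 1 and 2 are in force from here on. The quantity of interest is

$$
R_n=\frac{\inf_{0<h\le h_0}E\,d(h)}{E\,d(\hat h_n)} .
$$

Three lemmas prepare its evaluation. We write $c,C$ for positive constants that do not depend on $n$ or $h$, and $\asymp$ for equality up to such constants.

**Lemma 1.** *There is a function $V(h)\asymp1$, with $V(h)\to V$ as $h\to0$, for which the following holds. For each $\epsilon>0$ there are $\delta>0$ and a random variable $\kappa$, with finite moments of all orders, such that whenever $T_n\ge\kappa$, each of $d_I(h)$, $d_A(h)$ and $\mathrm{CV}(h)-\Sigma_n$ lies within a factor $1\pm T_n^{-\delta}$ of*

$$B(h)+\frac{V(h)}{T_nh},$$

*simultaneously for all $h\in[T_n^{-1+\epsilon},h_0]$. Here $\Sigma_n$ does not depend on $h$. On the same event, $T_n(\mathcal C)\asymp T_n$ and $\mathrm{CV}$ is continuous on this interval.*

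The threshold $\kappa$ does not depend on $n$. The expansion therefore remains available when $T_n$ is far below its typical size. The next lemma covers windows that contain few observations.

**Lemma 2.** *Let $0<\epsilon\le1/30$ and $0<h\le h_0$. There are random variables $W$ and $\kappa_h$, each of whose moments is bounded uniformly in $h$, such that:*

1. *$\sup_{h'\le h_0}d(h')\le WT_n^\epsilon$ for all $n$;*
2. *$d(h)\ge T_n^{-3\epsilon}$ if $T_n\ge\kappa_h$ and $T_nh\le T_n^\epsilon$;*
3. *$d(h)\le C/(T_nh)$ if $T_n\ge\kappa_h$ and $T_n^{-1/30}\le T_nh\le T_n^{1/30}$, where $C$ does not depend on $\epsilon$.*

Part 3 loses no logarithmic factor, which matters because the effect we are measuring is itself logarithmic. Now define

$$
G_n(x)=\Pr(T_n\le x),\qquad \Lambda_n(z)=E\frac1{T_n\vee z}=\int_z^\infty\frac{G_n(x)}{x^2}\,dx,\qquad \Lambda_n=\Lambda_n(a_n^{1/5}).
$$

**Lemma 3.** *Let $n$ be large, $1\le x\le a_n$ and $0<\theta\le1/4$.*

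1. *We have $cx\bar F(n)\le G_n(x)\le Cx/a_n$ and $ET_n\le2a_n$. Consequently, $ET_n^{-r}\asymp a_n^{-r}$ for $0<r<1$, and $c\le a_n\Lambda_n\le C\log a_n$.*
2. *If $x\le a_n^{1/2}$, then $G_n(x)/x\le C\Lambda_n/\log a_n+C/(xa_n)$.*
3. *With $\varrho=1/a_n+x^2/a_n^2$,*
$$x\bar F(n)-\varrho\ \le\ G_n(x)\ \le\ x\bar F((1-2\theta)n)+C\varrho/\theta .$$

Lemma 3 describes the lower tail of the effective sample size, without any appeal to regular variation. We can now compute both risks.

**Theorem 1.** *We have $T_n^{1/5}\hat h_n\to c_*$ almost surely, and*

$$
E\,d(\hat h_n)\ \sim\ E\inf_{h\in H_n}d(h)\ \sim\ C_*\,E\,T_n^{-4/5}\ \asymp\ a_n^{-4/5}.
$$

In particular, no rule that selects from $H_n$ has asymptotically smaller risk than cross-validation.

**Theorem 2.** *We have*

$$\inf_{0<h\le h_0}E\,d(h)\sim C_*\Lambda_n^{4/5}.$$

*A deterministic sequence $h_n$ attains this risk asymptotically if and only if $h_n\sim h_n^*:=c_*\Lambda_n^{1/5}$.*

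The truncation at $a_n^{1/5}$ in $\Lambda_n$ marks the effective sample size at which a window holds about one observation.

### 3.1 The β-recurrent case

Let $M_\beta=S^{-\beta}$ be a Mittag-Leffler variable, where $Ee^{-tS}=e^{-t^\beta}$. Our main result is the following.

**Theorem 3.** *Suppose that the chain is β-recurrent with $0<\beta<1$, and let $L_n=4\beta\log n/(5\Gamma(1-\beta))$. Then $\Lambda_n\sim\frac45\beta\bar F(n)\log n$ and*

$$
R_n\sim\frac{\Gamma(1-4\beta/5)}{\Gamma(1/5)}\,L_n^{4/5}\ \longrightarrow\ \infty .
$$

*Moreover,*

$$
L_n^{1/5}\,\frac{\hat h_n}{h_n^*}\xrightarrow{d}M_\beta^{-1/5},\qquad L_n^{-4/5}\,\frac{d(h_n^*)}{d(\hat h_n)}\xrightarrow{d}\frac15M_\beta^{4/5}.
$$

*For any deterministic $h_n\asymp a_n^{-1/5}$, we have $E\,d(h_n)/E\,d(\hat h_n)\asymp\log n$.*

The oracle thus loses on typical samples as well as on average, because it oversmooths to protect itself against the rare samples with few visits. For a Gaussian random walk regressor, the MISE-optimal order is $n^{-1/10}(\log n)^{1/5}$ rather than $n^{-1/10}$.

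**Remark 3.** BCW regard the slow estimation of β as an obstacle to plug-in rules. In terms of risk, the estimate is better than the true value. With $\hat\beta=\log(1\vee T_n(\mathcal C))/\log n$, the rule $h_0n^{-\hat\beta/5}$ equals $h_0(1\vee T_n(\mathcal C))^{-1/5}$. Its risk is $O(a_n^{-4/5})$, by the proof of Theorem 1. The same rule with the true β is deterministic, and so is worse by an unbounded factor. □

To see why a logarithm appears, let $R_n(q)$ be defined as $R_n$, with $d^q$ in place of $d$.

**Theorem 4.** *Suppose that the chain is β-recurrent with $0<\beta<1$.*

1. *If $0<q<1$, then*
$$R_n(q)\to\frac{\min_{y>0}E\big(\tfrac15y^4+\tfrac45(yM_\beta)^{-1}\big)^q}{E\,M_\beta^{-4q/5}}\in(1,\infty).$$
2. *If $q>1$, then*
$$\frac{\log R_n(q)}{\log n}\to\beta\Big(\min\Big\{\frac{4q}5,1\Big\}-\frac{4q}{4q+1}\Big)>0.$$

The MISE lies exactly on the boundary between a bounded and a polynomial gain.

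### 3.2 The general recurrent case

Define

$$
\chi_n=a_n\bar F(n)\log a_n=\frac{n\Pr(\ell>n)}{E\min(\ell,n)}\,\log a_n .
$$

**Theorem 5.** *We always have*

$$(1+o(1))(1+c\chi_n)^{4/5}\le R_n\le C(\log a_n)^{4/5}.$$

*The following statements are equivalent:*

1. *$R_n\to1$;*
2. *$\hat h_n/h_n^*\to1$ in probability;*
3. *$\chi_n\to0$.*

*If $\bar F$ is regularly varying with index $-1$, then $R_n\sim(1+\frac45\chi_n)^{4/5}$.*

Cross-validation is therefore never asymptotically worse than the oracle. The classical equivalence holds if $E(\ell\log\ell)<\infty$, but the dividing line is not the one between positive and null recurrence.

**Corollary 1.** *There is a positive recurrent model with $\limsup R_n=\infty$. There are null recurrent models with $R_n\to1$ and with $R_n\to(9/5)^{4/5}$.*

## 4 Risk of Conditional Variance Estimates

As in BCW, let $\hat\sigma^2_\xi$ be the kernel regression, with bandwidth $\xi$, of the squared residuals $\hat u_t^2=(Y_t-\hat\mu_{\hat h_n}(X_{t-1}))^2$ on $X_{t-1}$. Fix a compact interval $\mathcal C_0$ in the interior of $\mathcal C$. Define the losses and the cross-validated bandwidth as in Section 2, with $(\hat u_t^2,\sigma^2,\mathcal C_0)$ in place of $(Y_t,\mu,\mathcal C)$. The largest bandwidth $\xi_0$ is chosen as $h_0$ was, and is at most $\operatorname{dist}(\mathcal C_0,\mathcal C^c)$.

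**Assumption 3.** *The regression of $u_t^2$ on $X_{t-1}$ satisfies Assumption 2, with $\mathcal C_0$ in place of $\mathcal C$.*

**Lemma 4.** *Under Assumptions 1–3, Lemmas 1 and 2 hold for $\hat\sigma^2_\xi$, with the bias and variance terms of the regression of $u_t^2$ on $X_{t-1}$.*

The proofs of Theorems 1–5 use the estimator only through these two lemmas. We therefore obtain the following.

**Theorem 6.** *Under Assumptions 1–3, Theorems 1–5 hold for $\hat\sigma_\xi^2$. In particular, the ratio $R_n$ for the variance is asymptotically equivalent to the ratio for the mean.*

## 5 Conclusions

Nonstationarity does not force us to abandon the MISE as a criterion. When cross-validation departs from the MISE-optimal bandwidth, it improves on it, and for β-recurrent chains with $\beta<1$ it improves the rate of convergence.

These statements are asymptotic, and the divergence is slow. For $\beta=1/2$, the expression in Theorem 3 is about $0.1(\log n)^{4/5}$, so it should not be read as a numerical approximation at ordinary sample sizes. Our proofs also require a compactly supported kernel and errors with moments of all orders.

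## A Proofs

### A.1 Preliminary bounds

Let $t_1<t_2<\cdots$ be the times $t\ge0$ at which $X_t\in\mathcal D$. Put $Z_i=X_{t_i}$, $e_i=u_{t_i+1}$ and $\mathcal G_i=\mathcal F_{t_{i+1}}$. Then $Z_i$ is $\mathcal G_{i-1}$-measurable. By the strong Markov property, the $e_i$ are $\mathcal G_i$-martingale differences with conditional variance $\sigma^2(Z_i)$ and bounded conditional moments.

The sequence $\{Z_i\}$ is a Markov chain with invariant density $f=p/\pi(\mathcal D)$. By Assumption 1.1, its kernel satisfies

$$Q(z,\cdot)\ge\alpha\,\mathrm{Unif}(\mathcal D)\tag{2}$$

for some $\alpha>0$. On $\{T_n(\mathcal D)=k\}$, the losses and $\mathrm{CV}$ are functions of $(Z_i,e_i)_{i\le k}$. We first study these functions for deterministic $k$, without conditioning on that event.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(k^{-r})$ for every $r$. Borrowing notation from Erdős et al. (2013), we write $A\prec A'$, or $A=O_\prec(A')$, if $|A|\le k^\epsilon A'$ w.o.p. for every $\epsilon>0$. Unless a parameter is called fixed, the bound holds for all its values on a single event. For example, $\max_{i\le k}|e_i|\prec1$.

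Let $m_i$ be martingale differences with bounded moments of every order, let $g_i$ be predictable, and let $A$ be deterministic. Then

$$
\sum_{i\le k}g_i^2\prec A^2\quad\Longrightarrow\quad\max_{j\le k}\Big|\sum_{i\le j}g_im_i\Big|\prec A.\tag{3}
$$

To see this, set $g_i$ to zero from the first index at which the running sum of squares exceeds $k^\epsilon A^2$. The Burkholder–Davis–Gundy inequality bounds the $r$th moment of the resulting maximum by
$$C_r(k^\epsilon A^2)^{r/2}E\max_{i\le k}|m_i|^r\le C_r'k(k^\epsilon A^2)^{r/2}.$$
Markov's inequality at level $k^\epsilon A$ gives (3). A union bound extends it to polynomially many sequences $\{g_i\}$.

For a function $g$ vanishing outside an interval $I\subset\mathcal D$, let $\|g\|_{BV}$ be its supremum norm plus its total variation on $I$. If $g$ is Lipschitz on $I$, let $\|g\|_h=\sup_I|g|+h\operatorname{ess\,sup}_I|g'|$. This norm is submultiplicative. Define

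$$
\mathcal E_0(g)=\sum_{i\le k}g(Z_i)-k\!\int\! gf,\qquad \mathcal E_1(g)=\max_{j\le k}\Big|\sum_{i\le j}e_ig(Z_i)\Big|,\qquad \mathcal E_2(g)=\sum_{i\le k}e_i^2g(Z_i)-k\!\int\! g\sigma^2f .
$$

**Proposition 1.** *For $m=0,1,2$, simultaneously for all $I$, $g$ and $h\in[1/k,h_0]$,*

$$\mathcal E_m(g)\prec(1+k|I|)^{1/2}\|g\|_{BV},\tag{4}$$

$$k^{-1}\mathcal E_m(g)\prec(kh)^{-1/2}\|g\|_h.\tag{5}$$

*In particular, $g$ may depend on the whole sample.*

*Proof.* First let $g=1_I$ for a fixed $I$, and put $l=\lceil\log^2k\rceil$. By (2), $Q^l(z,\cdot)$ is within $(1-\alpha)^l$ of the invariant law in total variation. Discard the first $l$ terms and split the rest into $l$ subsequences with spacing $l$. Each subsequence is within $k(1-\alpha)^l$ of an iid sequence in total variation. Bernstein's inequality then bounds $\mathcal E_0(1_I)$ and $\mathcal E_0(\sigma^21_I)$ by $O_\prec((1+k|I|)^{1/2})$. In particular, $I$ contains $O_\prec(1+k|I|)$ points. Applying (3) to $e_i$ and to $e_i^2-\sigma^2(Z_i)$ gives the bounds for $\mathcal E_1(1_I)$ and $\mathcal E_2(1_I)$.

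Take a union bound over intervals with endpoints on a grid of mesh $|\mathcal D|/k$. Any other interval differs from one of these within two grid cells, and each cell contains $O_\prec(1)$ points. Hence (4) holds for all indicators of intervals.

A function of bounded variation on $I$ is a signed mixture of indicators of subintervals, with total mass at most $C\|g\|_{BV}$. This proves (4). For (5), cut $I$ into $O(1/h)$ pieces of length at most $h$ and apply (4) to each. Q.E.D.

**Proposition 2.** *Let $A_h(y,z)$ be deterministic and symmetric on $\mathcal D^2$, vanish for $|y-z|>2h$, and satisfy $\sup_z\|A_h(\cdot,z)\|_{BV}\le C$. For fixed $h$, with probability bounds that are uniform in $h$,*

$$\sum_{i\ne j\le k}e_ie_jA_h(Z_i,Z_j)\prec k^{1/2}(1+kh)^{1/2}.$$

*The bound is simultaneous in $h\in[1/k,h_0]$ if $A_h$ is Lipschitz in $h$ there, with a constant polynomial in $k$.*

*Proof.* The sum equals $2\sum_jg_je_j$, where $g_j=\sum_{i<j}e_iA_h(Z_i,Z_j)$ is predictable. By (4), $\max_j|g_j|\prec(1+kh)^{1/2}$, so (3) applies. For simultaneity, use a polynomially fine grid of bandwidths. Q.E.D.

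### A.2 Proofs of Section 3

**Proof of Lemma 1.** In Steps (1)–(3), $k$ is deterministic and $k^{-1+\epsilon/2}\le h\le h_0$. Put $v=(kh)^{-1/2}\le k^{-\epsilon/4}$ and $\omega=h^2+v\ge k^{-2/5}$. Call a term *negligible* if it is $O_\prec(\omega^2(v+k^{-1/10}))$. Both $v\omega^2$ and $k^{-1/2}\omega$ are negligible.

*Step (1): Linearization.* For $x\in\mathcal C$, let $f_h(x)=\int K_h(z-x)f(z)\,dz$ and

$$
\hat f(x)=\frac1k\sum_iK_h(Z_i-x),\qquad \hat g(x)=\frac1k\sum_iK_h(Z_i-x)(\mu(Z_i)-\mu(x)),\qquad \psi(x)=\frac{\sum_iK_h(Z_i-x)e_i}{kf_h(x)} .
$$

Apply (4) to the summands and to their derivatives in $x$. This gives

$$\|\hat f-f_h\|_h\prec v,\qquad\|\hat g-f_hb_h\|_h\prec hv,\qquad\|\psi\|_h\prec v .$$

Since $f_h\geq c$, we have $\|1/\hat f\|_h\le C$ w.o.p. Taylor expansions give $b_h=O(h^2)$ and $b_h'=O(h)$, so $\|b_h\|_h\le Ch^2$. Write

$$
\Delta:=\hat\mu_h-\mu=b_h+\psi+r,\qquad r=\frac{\hat g-f_hb_h+(b_h+\psi)(f_h-\hat f)}{\hat f}.
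$$

Because $hv\le k^{-1/2}$, we obtain

$$\|\Delta\|_h\prec\omega,\qquad\|r\|_h\prec k^{-1/2}+v\omega.\tag{6}$$

In particular, $\omega\|r\|_h$ is negligible.

*Step (2): The two losses.* Up to a negligible term, $\int_{\mathcal C}\Delta^2f$ equals $\int_{\mathcal C}(b_h+\psi)^2f$. The cross product has the form $k^{-1}\sum_ie_i\gamma_h(Z_i)$, where $\gamma_h$ is deterministic and $|\gamma_h|\le Ch^2$. By (3) on a grid of bandwidths, it is $O_\prec(k^{-1/2}h^2)$, which is negligible. Next,

$$
\int_{\mathcal C}\psi^2f=\frac1{k^2h}\sum_{i,j}e_ie_jA_h(Z_i,Z_j),\qquad A_h(y,z)=h\int_{\mathcal C}K_h(y-x)K_h(z-x)\frac{f(x)}{f_h(x)^2}\,dx .
$$

By Proposition 2, the off-diagonal part is $O_\prec(k^{-1/2}v)$. The function $z\mapsto A_h(z,z)$ has bounded $\|\cdot\|_h$ norm. By (5), the diagonal part is therefore $v^2V_1(h)+O_\prec(v^3)$, where

$$V_1(h)=\int_{\mathcal D}A_h(z,z)\sigma^2(z)f(z)\,dz\asymp1,\qquad \lim_{h\to0}V_1(h)=\int K^2\int_{\mathcal C}\sigma^2 .$$

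Finally, (5) and (6) show that $k^{-1}\sum_i\Delta^2(Z_i)1_{\mathcal C}(Z_i)-\int_{\mathcal C}\Delta^2f\prec v\omega^2$. Up to negligible terms, both this average and this integral equal

$$\int_{\mathcal C}b_h^2f+\frac{V_1(h)}{kh}\ \asymp\ \omega^2.\tag{7}$$

*Step (3): The cross-validation criterion.* For $Z_j\in\mathcal C$, the weight of observation $j$ in its own fitted value is $\rho_j=v^2K(0)/\hat f(Z_j)\prec v^2$. Hence all leave-one-out denominators are positive w.o.p., and $\mathrm{CV}$ is continuous. The leave-one-out estimation error is

$$
\Delta_j^-=\frac{\Delta(Z_j)-\rho_je_j}{1-\rho_j}=\Delta(Z_j)-\frac{v^2K(0)e_j}{f_h(Z_j)}+O_\prec(v^2\omega).\tag{8}
$$

It follows that

$$
(e_j-\Delta_j^-)^2-e_j^2=\Delta^2(Z_j)-2e_jb_h(Z_j)-2e_jr(Z_j)-2e_j\Big(\psi(Z_j)-\frac{v^2K(0)e_j}{f_h(Z_j)}\Big)+O_\prec(v^2\omega).
$$

Sum over $Z_j\in\mathcal C$ and divide by $k$. The term in $b_h$ is $O_\prec(k^{-1/2}h^2)$, as in Step (2). The term in $r$ is $O_\prec(v\|r\|_h)$ by (5), although $r$ depends on all the errors. The term in parentheses gives $-(k^2h)^{-1}$ times an off-diagonal sum with kernel

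$$K\Big(\frac{y-z}h\Big)\Big(\frac{1_{\mathcal C}}{f_h}(y)+\frac{1_{\mathcal C}}{f_h}(z)\Big),$$

and is $O_\prec(k^{-1/2}v)$ by Proposition 2. These three terms and the remainder are negligible, so the result again equals (7) up to negligible terms.

Take $\Sigma_n=T_n(\mathcal C)^{-1}\sum_je_j^21_{\mathcal C}(Z_j)$. The change of normalization from $k$ to $T_n(\mathcal C)$ is covered by $k^{-1}\sum_j1_{\mathcal C}(Z_j)=\pi(\mathcal C)/\pi(\mathcal D)+O_\prec(k^{-1/2})$.

*Step (4): The random number of visits.* Let $U_0$ count the visits to $\mathcal D$ before $\tau_0$, and let $U_j$ count those in the $j$th cycle. These variables have geometrically bounded tails because $\inf_{\mathcal D}s>0$. For $j\ge1$ they are iid with mean $\pi(\mathcal D)$. Moreover,

$$U_0+\dots+U_{T_n-1}\le T_n(\mathcal D)\le U_0+\dots+U_{T_n},\tag{9}$$

where the first inequality requires $T_n\ge2$.

If a sequence of events holds w.o.p., the last index at which it fails has moments of all orders. Apply this fact to the events of Steps (1)–(3) and to the events $|U_0+\dots+U_j-j\pi(\mathcal D)|\le j^{2/3}$. We obtain $\kappa$ such that, whenever $T_n\ge\kappa$, the expansions hold at

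$$k=T_n(\mathcal D)=\pi(\mathcal D)T_n\big(1+O(T_n^{-1/3})\big).$$

The lemma follows with $V(h)=V_1(h)/\pi(\mathcal C)$. No independence between $\kappa$ and $T_n$ is needed, here or below. Q.E.D.

**Proof of Lemma 2.** On $\mathcal C$ we have $|\hat\mu_h-\mu|\le C+\max_{i\le k}|e_i|$. For any $\epsilon'>0$, both $\sup_i|e_i|i^{-\epsilon'}$ and $\sup_{j\ge1}(U_0+\dots+U_j)/j$ have moments of all orders. Together with (9), this proves part 1.

For parts 2 and 3, fix $h$, and let $k$ be deterministic with $\lambda:=kh\le k^{1/20}$. We prove

$$1/d(h)\prec(1+\lambda)^2,\tag{10}$$

$$d(h)\le C/\lambda\quad\text{w.o.p., if also }\lambda\ge k^{-1/20},\tag{11}$$

with probability bounds that are uniform in $h$. Step (4) above then gives the lemma.

Put $N(x)=\sum_iK((Z_i-x)/h)$ and $\Psi(x)=\sum_iK((Z_i-x)/h)e_i$. Then $\sup N\prec1+\lambda$, and $N\Delta=\Psi+O(hN)$ on $\mathcal C$.

*Proof of (10).* By Propositions 1 and 2, w.o.p.,

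$$
\sum_{Z_j\in\mathcal C}e_jN(Z_j)\Delta(Z_j)=K(0)\sum_{Z_j\in\mathcal C}e_j^2+O_\prec\big(k^{1/2}(1+\lambda)^{1/2}+\lambda(1+\lambda)\big)\ge ck .
$$

By Cauchy–Schwarz, the left side is $O_\prec((1+\lambda)k\,d_A^{1/2})$. This proves (10) for $d_A$.

For $d_I$, note that $\hat\mu_h$ vanishes on $\mathcal C$ outside a set of measure $2\lambda$, whereas $\int\mu^2w>0$. Hence $d_I\ge c$ when $\lambda$ is below a small constant. Otherwise, expand $h^{-1}\int_{\mathcal C}\Psi^2$ as a quadratic form in the $e_i$. Its diagonal is at least $ck$ w.o.p., and its off-diagonal part is $o(k)$ w.o.p. by Proposition 2. Thus $\int_{\mathcal C}\Psi^2\ge c\lambda\ge c'$. Since $h\sup N=o(1)$ w.o.p., we get $(\sup N)^2d_I\ge c$, which proves (10).

*Proof of (11).* Partition $\mathcal C$ into equal cells of length comparable to $h$, short enough that $K((y-z)/h)\ge K(0)/2$ within a cell. If the cell $I$ contains $n_I$ points, then $N\ge cn_I$ on $I$. We have, w.o.p.,

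$$
\sum_I\sup_I\Psi^2\le\frac Ch\int_{\mathbb R}\big(\Psi^2+h^2\Psi'^2\big)\le Ck .\tag{12}
$$

The first inequality is the one-dimensional Sobolev inequality on each cell. For the second, the middle expression is a quadratic form whose diagonal is $C\sum_ie_i^2$ and whose off-diagonal part is covered by Proposition 2.

Call $I$ *thin* if $n_I<c_1\lambda$, and let $\vartheta$ be $h$ times the number of thin cells. By (2), the chain $\{Z_i\}$ can be realized so that, independently for each $i\ge2$, $Z_i$ is a fresh uniform draw with probability $\alpha$. The number of such draws in $I$ is binomial, with mean at least $2c_1\lambda$ if $c_1$ is small. It falls below $c_1\lambda$ with probability at most $e^{-c\lambda}$. Changing one coin and its draw changes the number of cells where this happens by at most one. The bounded differences inequality now gives, w.o.p.,

$$\vartheta\le Ce^{-c\lambda}+hk^{2/3}\le C\min(\lambda^{-1},\lambda^{-3}).\tag{13}$$

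In either loss, a thin cell has weight at most $Ch$, and any other cell has weight at most $Cn_I/k$. By (12), the cells that are not thin contribute at most

$$Ch^2+C\sum_{I\text{ not thin}}\frac{n_I}k\,\frac{\sup_I\Psi^2}{n_I^2}\le\frac C\lambda .$$

On a thin cell, $|\Delta|\le C+e_I^*$, where $e_I^*$ is the largest $|e_i|$ with $Z_i$ within distance $h$ of $I$ (zero if there is none). Each point is that close to boundedly many cells. Hence $\sum_I(e_I^*)^4\le C\sum_ie_i^4\le Ck$ w.o.p., by (3) applied to the conditionally centered $e_i^4$. By Cauchy–Schwarz and (13), the thin cells contribute at most $C\vartheta+C(\vartheta\lambda)^{1/2}\le C/\lambda$. Q.E.D.

From now on, write $a=a_n$ and $T=T_n$.

**Proof of Lemma 3.** Let $\ell_i$ be the cycle lengths, $\bar\ell_i=\min(\ell_i,n)$, $S_j=\ell_1+\dots+\ell_j$ and $j=\lfloor x\rfloor$. Then $G_n(x)=\Pr(\tau_0+S_j>n)$. Since $a_{\theta n}\ge\theta a$, Assumption 1.3 gives $\Pr(\tau_0>\theta n)\le C/(\theta a)$. Markov's inequality for $\sum_{i\le j}\bar\ell_i$ gives

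$$\Pr(S_j>n/2)\le2j/a.\tag{14}$$

These two bounds prove $G_n(x)\le Cx/a$. The lower bounds in parts 1 and 3 follow from $G_n(x)\ge1-(1-\bar F(n))^j$ and $\bar F(n)\le1/a$.

Let $J=\min\{i:S_i>n\}$. Then $T\le J$ and $\sum_{i\le J}\bar\ell_i\le2n$, so Wald's identity gives $ET\le2a$. The remaining claims of part 1 follow from Jensen's inequality and from integrating $G_n(x)\le\min(1,Cx/a)$.

For part 2, let $x\le y\le a$ and $l=\lfloor y/j\rfloor\ge y/(2x)$. Fix $t\le n/2$ and put $g=\Pr(S_j>n-t)$. By (14), $lg\le2$. Considering $l$ disjoint blocks of $j$ cycles, we get

$$\Pr(S_{lj}>n-t)\ge1-(1-g)^l\ge clg.$$

Integrating over $\tau_0=t\le n/2$ gives

$$\frac{G_n(x)}x\le C\,\frac{G_n(y)}y+\frac C{xa}.$$

Now average over $y\in[a^{1/2},a]$ with respect to $dy/y$.

For the upper bound in part 3, suppose that $\tau_0\le\theta n$, that $\max_{i\le j}\ell_i\le(1-2\theta)n$, and that $\tau_0+S_j>n$. Then

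$$\sum_{i\ne i'}\bar\ell_i\bar\ell_{i'}=\sum_i\ell_i(S_j-\ell_i)\ge\theta n^2/2 .$$

By Markov's inequality, this has probability at most $2j^2/(\theta a^2)$. The first two suppositions fail with probability at most $C/(\theta a)$ and $j\bar F((1-2\theta)n)$, respectively. Q.E.D.

We record three consequences of the lemmas. When a deterministic $h$ is under discussion, $\kappa$ denotes $\max(\kappa,\kappa_h)$. Let $\bar d=1+\sup_{h\le h_0}d(h)$. By Lemma 2.1, Lemma 3.1 and Hölder's inequality, for all $q,\epsilon'>0$ and $1\le z\le a$,

$$
E(\bar d^{\,q};\,T\le z)\le Cz\,a^{\epsilon'-1},\qquad E(\bar d^{\,q};\,T<\kappa)\le Ca^{\epsilon'-1}.\tag{15}
$$

For the second bound, use $\bar d^{\,q}1\{T<\kappa\}\le(1+W\kappa)^q(\kappa/T)^{1-\epsilon'}$ with $\epsilon'<1$. Also, by Lemmas 1 and 2.2,

$$d(h)\ge\min\big\{T^{-3\epsilon},\ c\,(h^4+1/(Th))\big\}\quad\text{if }T\ge\kappa.\tag{16}$$

**Proof of Theorem 1.** Use Lemma 1 with $\epsilon=(1-\eta)/2$, and enlarge $\kappa$ by a constant. If $T\ge\kappa$, then $H_n$ lies in the range of that lemma and contains $c_*T^{-1/5}$.

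Comparison with this bandwidth shows that $\hat h_n$ minimizes $B(h)+V(h)/(Th)$ over $H_n$ up to a factor $1+O(T^{-\delta})$, and that $\hat h_n\asymp T^{-1/5}$. By (1), each of

$$\frac{\hat h_n}{c_*T^{-1/5}},\qquad\frac{d(\hat h_n)}{C_*T^{-4/5}},\qquad\frac{\inf_{H_n}d}{C_*T^{-4/5}}$$

differs from one by at most a bounded deterministic function of $T$ that vanishes at infinity. Since $T\to\infty$ almost surely, the first claim follows.

By (15), the event $\{T<\kappa\}\cup\{T\le a^{1/10}\}$ contributes $o(a^{-4/5})$ to each of the three expectations in the theorem. Lemma 3.1 completes the proof. Q.E.D.

**Proof of Theorem 2.** Fix a small $\epsilon>0$ and put $z_\pm=a^{1/5\pm2\epsilon}$. For $z\in[z_-,z_+]$, Lemma 3.2 and $\Lambda_n\ge c/a$ give

$$
E(T^{-1};T>z)=\Lambda_n(z)-G_n(z)/z=\Lambda_n\big(1+O(\epsilon)+o(1)\big),\tag{17}
$$

where the constant in $O(\epsilon)$ does not depend on $\epsilon$.

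Let $a^{-1/5-\epsilon}\le h\le a^{-1/5+\epsilon}$, and split the risk into three parts.

- The event $\{T\le z_-\}\cup\{T<\kappa\}$ contributes $O(a^{-4/5-3\epsilon/2})=o(\Lambda_n/h)$, by (15).
- If $z_-<T\le z_+$ and $T\geq\kappa$, then $a^{-3\epsilon}\le Th\le a^{3\epsilon}$, so Lemma 2.3 applies. By (17), this event contributes $(O(\epsilon)+o(1))\Lambda_n/h$.
- If $T>z_+$ and $T\geq\kappa$, then $h\ge T^{-1+\epsilon}$, so Lemma 1 applies. This event has probability tending to one, and $\Pr(\kappa>z_+)$ decays faster than any power of $a$. By (17), its contribution is $(Bh^4+V\Lambda_n/h)(1+O(\epsilon)+o(1))$.

Hence, uniformly over these bandwidths,

$$E\,d(h)=(Bh^4+V\Lambda_n/h)\big(1+O(\epsilon)+o(1)\big).\tag{18}$$

By Lemma 3.1, this range contains $h_n^*$ for large $n$.

For every other $h\in(0,h_0]$, apply (16) on the event $\{\kappa\le T\le a^{1+\epsilon/2}\}$, whose probability tends to one uniformly in $h$. It gives $E\,d(h)\ge ca^{-4/5+\epsilon/2}$, which is of larger order than $\Lambda_n^{4/5}$. Both claims now follow from (1) and (18), since $\epsilon$ is arbitrary. Q.E.D.

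**Proof of Theorem 3.** Integrate Lemma 3.3 against $x^{-2}dx$ over $[a^{1/5},\gamma a]$, for fixed $0<\gamma\le1$. For large $n$,

$$
\bar F(n)\log(\gamma a^{4/5})-\frac{\gamma+a^{-1/5}}a\ \le\ \Lambda_n-\Lambda_n(\gamma a)\ \le\ \frac45\bar F((1-2\theta)n)\log a+C\,\frac{\gamma+a^{-1/5}}{\theta a}.\tag{19}
$$

By Karamata's theorem, $a\bar F(n)\to1-\beta$ and $\log a\sim\beta\log n$. Take $\gamma=1$ and note that $\Lambda_n(a)\le1/a$. Letting $n\to\infty$ and then $\theta\to0$ gives $\Lambda_n\sim\frac45\beta\bar F(n)\log n$.

Put $\bar a=1/(\Gamma(1-\beta)\bar F(n))$, so that $\bar a\asymp a$ and $\bar a\Lambda_n\sim L_n$. The limit theorem for renewal counts with a regularly varying tail states that $T/\bar a\xrightarrow{d}M_\beta$ (Feller (1971), Sections XI.5 and XIII.6). By Lemma 3.1, $(T/\bar a)^{-r}$ is uniformly integrable for each $0<r<1$. Therefore

$$E(T/\bar a)^{-r}\to E\,S^{r\beta}=\frac{\Gamma(1-r)}{\Gamma(1-r\beta)}.\tag{20}$$

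Theorems 1 and 2 give $R_n\sim\Lambda_n^{4/5}/E\,T^{-4/5}$, and the formula for $R_n$ follows.

By Theorem 1, Lemma 1 and (1),

$$\hat h_n/h_n^*=(T\Lambda_n)^{-1/5}(1+o_p(1)),\qquad d(h_n^*)/d(\hat h_n)=\varphi\big((T\Lambda_n)^{1/5}\big)(1+o_p(1)).$$

Since $T\Lambda_n/L_n\xrightarrow{d}M_\beta$, the two limit laws follow. The last claim follows from (18). Q.E.D.

**Proof of Theorem 4.** For deterministic $h$ with $z=h^{-1/(1-\epsilon)}\le a$, Lemma 1 and (15) give

$$E\,d(h)^q\le Ch^{4q}+Ch^{-q}E(T^{-q};T>z)+Cz\,a^{\epsilon-1}.\tag{21}$$

*Part 1.* The proof of Theorem 1 and (20) give $E(\bar a^{4/5}d(\hat h_n))^q\to C_*^qE\,M_\beta^{-4q/5}$.

Write a deterministic sequence as $h_n=y_nc_*\bar a^{-1/5}$. If $y_n\to y\in(0,\infty)$, then Lemma 1 gives

$$\bar a^{4/5}d(h_n)\xrightarrow{d}C_*\big(\tfrac15y^4+\tfrac45(yM_\beta)^{-1}\big).$$

The $q$th moments converge, because (21) with small $\epsilon$ bounds the moments of any fixed order $q'\in(q,1)$. If $y_n\to0$ or $y_n\to\infty$, then $\bar a^{4/5}d(h_n)\to\infty$ in probability by (16). Passing to subsequences gives the stated limit.

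The minimum over $y$ is attained. The limit exceeds one because $\frac15y^4+\frac45(yM_\beta)^{-1}>M_\beta^{-4/5}$ unless $y^5M_\beta=1$, and $M_\beta$ is not constant.

*Part 2.* Let $h_1=a^{-1/(4q+1)}$, so that $h_1^{4q}=1/(ah_1)$. By Lemma 3.1, $E(T^{-q};T>z)\le Cz^{1-q}/a$. Thus (21) gives $E\,d(h_1)^q\le h_1^{4q}a^{o(1)}$.

For the lower bound, take $\epsilon$ small. If $h\ge h_1$, then (16) gives $d(h)\ge ch_1^4$ with probability tending to one. If $h<h_1$, then $d(h)\ge a^{-3\epsilon}$ on $\{\kappa\le T\le1/h_1\}$, by Lemma 2.2. This event has probability at least $c/(ah_1)$, by Lemma 3.1, (15) and $\bar F(n)\asymp1/a$. Hence

$$\inf_hE\,d(h)^q=a^{-4q/(4q+1)+o(1)}.$$

Finally, $d(\hat h_n)\asymp T^{-4/5}$ when $T\ge\kappa$. Lemma 3.1 and (15) therefore give $E\,d(\hat h_n)^q\le a^{-\min(4q/5,1)+o(1)}$. The events $\{\kappa\le T\le4a\}$ and $\{\kappa\le T\le a^\epsilon\}$ have probabilities at least $c$ and $ca^{\epsilon-1}$, and they give the matching lower bound. Q.E.D.

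**Proof of Theorem 5.** Recall that $R_n\sim\Lambda_n^{4/5}/E\,T^{-4/5}$. The upper bound follows from Lemma 3.1.

The same lemma gives $E(T^{-4/5};T\le a^{1/2})=O(a^{-9/10})$. By Jensen's inequality,

$$(E\,T^{-4/5})^{5/4}\le(1+o(1))\Lambda_n(a^{1/2}).$$

The lower bound on $G_n$ gives $\Lambda_n-\Lambda_n(a^{1/2})\ge c\chi_n/a$. Since $(E\,T^{-4/5})^{5/4}\asymp1/a$, the lower bound on $R_n$ follows. In particular, statement 1 implies statement 3.

By Theorem 1, statement 2 says that $T\Lambda_n\to1$ in probability. Fatou's lemma then gives $\limsup R_n\le1$, so statement 2 implies statement 1.

Now suppose that $a\bar F(n)\to0$. This holds under statement 3. By Karamata's theorem, it also holds when $\bar F$ is regularly varying with index $-1$. Then

$$E\bar\ell_1^{\,2}=2\int_0^nt\bar F(t)\,dt=o(nE\bar\ell_1).$$

For fixed $x>0$ and $j=\lfloor xa\rfloor$, we have $\Pr(\max_{i\le j}\ell_i>n)\to0$, and Chebyshev's inequality gives $S_j/n\to x$ in probability. Hence $T/a\to1$ in probability. By uniform integrability, $a^{4/5}E\,T^{-4/5}\to1$ and $a\Lambda_n(\gamma a)\to1$ for $\gamma<1$.

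Inequality (19) does not use regular variation. Letting $\gamma$ be arbitrarily small there, we obtain, for each fixed $\theta$,

$$1+\tfrac45\chi_n+o(1)\le a\Lambda_n\le1+\tfrac45\,a\bar F((1-2\theta)n)\log a+o(1).$$

Under statement 3, take $\theta=1/4$ and note that $a\bar F(n/2)\log a=O(\chi_{\lfloor n/2\rfloor})\to0$. Then $a\Lambda_n\to1$, which gives statement 2. Under regular variation, letting $\theta\to0$ gives $a\Lambda_n\sim1+\frac45\chi_n$. Q.E.D.

**Proof of Corollary 1.** Any law of $\ell$ with $\Pr(\ell=1)>0$ can be realized as follows. Let $\nu$ be uniform on $\mathcal D$, and choose distinct points $x_1,x_2,\dots$ outside $\mathcal D$. From $\mathcal D$, the chain regenerates with probability $\Pr(\ell=1)$ and moves to $x_j$ with probability $\Pr(\ell=j+1)$. It moves from $x_j$ to $x_{j-1}$ for $j\geq2$, and regenerates after $x_1$. Let $X_0\sim\nu$ and $Y_t=X_{t-1}^2+u_t$, with independent standard normal errors. Assumptions 1 and 2 hold. Now apply Theorem 5 to three laws.

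- Let $n_i=\lceil e^{i^3}\rceil$ and $\Pr(\ell=n_i+1)=1/(i^2n_i)$, with the remaining mass at $1$. Then $E\ell<\infty$ and $\chi_{n_i}\ge ci\to\infty$.
- If $\bar F(n)\sim1/(n\log n)$, then $E\ell=\infty$ and $\chi_n\sim1/\log\log n\to0$.
- If $\bar F(n)\sim1/n$, then $E\ell=\infty$ and $\chi_n\to1$. Q.E.D.

### A.3 Proofs of Section 4

**Proof of Lemma 4.** We again work at a deterministic $k$. Let $\Delta=\hat\mu_{\hat h_n}-\mu$ and $h_1=k^{-1/5}$. By the proof of Lemma 1, $\hat h_n\asymp h_1$ w.o.p. and $\|\Delta\|_{h_1}\prec k^{-2/5}$. For $Z_i\in\mathcal C$, the squared residual is $e_i^2+\zeta_i$, where

$$\zeta_i=\Delta^2(Z_i)-2e_i\Delta(Z_i)\prec k^{-2/5}.$$

Let $\tilde\sigma_\xi^2$ and $\hat\zeta$ be the kernel regressions of $e_i^2$ and of $\zeta_i$. Then $\hat\sigma^2_\xi=\tilde\sigma_\xi^2+\hat\zeta$, and Lemmas 1 and 2 apply to $\tilde\sigma^2_\xi$ by Assumption 3.

Since $\sup_{\mathcal C_0}|\hat\zeta|\prec k^{-2/5}$, the bounds (10) and (11) carry over to $\hat\sigma_\xi^2$. Also, $|\hat\sigma_\xi^2-\sigma^2|\le C(1+\max_{i\le k}e_i^2)$ on $\mathcal C_0$. This gives Lemma 2.

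For Lemma 1, define $v$ and $\omega$ with $\xi$ in place of $h$. Let $g$ be supported in a subinterval of $\mathcal C$ of length at most $2\xi$. Cut this interval into $O(1+\xi/h_1)$ pieces of length at most $\min(\xi,h_1)$, and apply (4) to $g\Delta$ on each. This gives

$$
\frac1{k\xi}\sum_i\zeta_ig(Z_i)\prec\Big(k^{-4/5}+\frac{k^{-2/5}}{\sqrt{k\min(\xi,h_1)}}\Big)\|g\|_{BV}\le2k^{-2/5}\omega\|g\|_{BV}.\tag{22}
$$

Hence $\|\hat\zeta\|_\xi\prec k^{-2/5}\omega$ on $\mathcal C_0$, and both losses change by $O_\prec(k^{-2/5}\omega^2)$, which is negligible.

It remains to compare the cross-validation criteria. Put $e_j'=e_j^2-\sigma^2(Z_j)$ and $\tilde\Delta=\tilde\sigma_\xi^2-\sigma^2$. As in (8), leaving out observation $j$ changes $\tilde\Delta(Z_j)$ by $O_\prec(v^2)$ and $\hat\zeta(Z_j)$ by $O_\prec(k^{-2/5}v^2)$. Subtract $(e_j'+\zeta_j)^2$ from the $j$th summand of the criterion for $\hat\sigma^2_\xi$, and $e_j'^2$ from that for $\tilde\sigma^2_\xi$. Neither subtracted term depends on $\xi$. The two summands then differ by

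$$-2e_j'\hat\zeta(Z_j)-2\zeta_j\tilde\Delta(Z_j)+O_\prec(k^{-2/5}\omega^2).$$

By (5), the average of the first term is $O_\prec(vk^{-2/5}\omega)$. By (22) on $O(1/\xi)$ cells and $\|\tilde\Delta\|_\xi\prec\omega$, the average of the second is $O_\prec(k^{-2/5}\omega^2)$. Both are negligible, and Step (4) in the proof of Lemma 1 completes the argument. Q.E.D.
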